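# Sharp Limits of Blockwise Rounding for Single-Source Unsplittable Flows: Chain Covers, Shifted Grids, and Total Unimodularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nikolenko rounds a fractional single-source flow by splitting the demand values $\mathcal V$ into divisibility chains, rounding each chain separately, and adding the errors. The resulting overload is at most $\kappa_{\rm div}(\mathcal V)D$, where $D$ is the largest demand. We prove that this bound is exactly optimal among routings that keep the overload of each chain at $o(\log k)$, where $k$ is the number of terminals. The lower bound holds for every fixed set of at least two values, on planar networks with two paths per terminal, without costs. In the worst case, therefore, coordinating the chains gains nothing over rounding them independently.

The same construction shows that the shifted-chain family extending Skutella's two bounds is optimal among round-down schemes that control each chain of levels. For two demand values $D>d$, any fixed improvement on $D+d$ forces the overload of one value to grow polynomially in $k$. Routings that keep path counts within a constant can have overload $\Omega(\log k)D$.

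Finally, for totally unimodular systems with two weights, we determine the exact-mean radius: it is $D+d-\gcd(D,d)$. The upper bound also holds for flows. All our lower bounds for flows concern restricted routings, and we do not decide whether a universal cost-preserving constant exists.

## 1 Introduction

**Problem setting and current results.** A source $s$ in an acyclic digraph supplies $k$ terminals with demands $0<d_i\le D$. We are given a fractional flow $\mathbf x$ meeting these demands and must choose one path per terminal. The *overload* of the resulting routing $\mathbf y$ is $\max_a(y_a-x_a)$.

Overload $D$ is always attainable [4], but not always without increasing a given linear cost [8]. Cost-preserving routings with overload $O(\log k)D$ exist [5]. Whether $O(D)$ suffices is open.

Nikolenko [7] bounds the overload in terms of the set $\mathcal V$ of demand values. For a partition $\mathcal P$ of $\mathcal V$, put
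$$S(\mathcal P)=\sum_{B\in\mathcal P}\max B .$$
If every block is a divisibility chain, rounding the blocks independently gives a cost-preserving routing of overload at most $S(\mathcal P)$. The minimum over such partitions is denoted $\kappa_{\rm div}(\mathcal V)D$.

Adding the block errors looks wasteful, and [7, Section 10] gives evidence that it is. On a seventeen-terminal instance the sum is about $7.98D$. *Recoupling* the blocks, which means choosing their routings jointly while keeping each close to its own fractional flow, lowers this to about $1.28D$. A general result of that kind would give a universal constant. We show that there is none.

**The unifying idea of this work.** Our main instances are built from *ladders*, in which terminals choose between a main rail and a side rail. The main rail inherits the error of the arc on which the ladder stands. The side rail starts from zero.

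We choose the fractional flow so that a routing can protect the side rail only by increasing a potential somewhere on the main rail. Another ladder stands at that place. After enough generations, either a side rail is overloaded or the potential is large.

**Our contributions.** Apart from one short example, the flow instances below are towers of ladders. All of them are planar and have exactly two paths per terminal.

1. **Block composition is optimal.** Fix $\mathcal V$ with $|\mathcal V|\ge2$. On our instances, for every partition $\mathcal P$, a routing that improves on $S(\mathcal P)$ by a fixed amount overloads some block by $\Omega(\log k)$ (Theorem 4.1). Thus $\kappa_{\rm div}$ is the exact constant for chainwise rounding (Corollary 4.2).

2. **Shifted chains are optimal.** At rounding ratio $2^{1/m}$, no level scheme in the sense of Definition 5.1 improves the additive term of [7, Theorem 6.3], even with a grid adapted to the instance (Theorem 5.2). For this class of schemes, this answers Open Problem 11.4 of [7].

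3. **Two values need polynomial cancellation.** With demands $D>d$, overload below $D+d-\gamma$ can force one value to overload an arc by $k^{\Omega(\gamma/D)}$ (Theorem 6.1).

4. **Rounding up fails even with exact means.** Keeping path counts between floor and ceiling can force overload $\Omega(k)$. Keeping them within any constant can force $\Omega(\log k)$ (Section 7).

5. **The exact reach of total unimodularity.** For two values, the bound $D+d$ improves to $D+d-\gcd(D,d)$. No smaller radius holds for all totally unimodular systems (Theorem 8.1).

| Restriction | Lower bound | Tight? | Where |
|---|---|---|---|
| each chain has overload $o(\log k)$ | $\kappa_{\rm div}(\mathcal V)D$ | yes | Cor. 4.2 |
| level scheme of ratio $r=2^{1/m}$ | additive term $\frac{r}{2(r-1)}D$ | yes | Thm. 5.2 |
| path counts within a constant | $\Omega(\log k)D$ | not claimed | Thm. 7.2 |
| bound valid for all two-weight totally unimodular systems | $D+d-\gcd(D,d)$ | yes | Thm. 8.1 |

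Table 1: The lower bounds and their hypotheses.

**AI use.** This paper was written by an AI model. No proof relies on computation.

Sections 2 and 3 cover earlier work and the ladder construction. Sections 4–8 prove the five results in order, and Section 9 lists open problems.

## 2 Related work

**Upper bounds.** Skutella [10] preserves cost by rounding demands down and stripping the most expensive paths. Morell and Skutella [6] obtain two-sided error $D$ with cost preservation when the demands form a divisibility chain. Nikolenko [7] composes these tools into the bounds studied here. For planar networks, Traub, Vargas Koch, and Zenklusen [12] achieve two-sided error $D$ without costs and $2D$ with costs. Kumar and Swamy [5] give the general $O(\log k)D$ bound, and also overload $4D$ at three times the cost.

**Lower bounds.** Rybin [8] refuted cost preservation at overload $D$, and [7] records instances that need more than $1.28D$. Bérczi, Liu, Reis, and Tarnawski [3] refuted two-sided error $D$ without costs. These results apply to all routings and give absolute constants. Ours apply to restricted routings and are unbounded as the number of values grows.

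**Balancing games.** Our towers simulate an adaptive adversary, as in the balancing games of Spencer [11] and Bárány [2]. Driving the position to an extreme point, where the next reply is forced, is an idea from that literature. Bansal, Jiang, Meka, Singla, and Sinha [1, Theorem 1.5] unfold such a game along a tree to bound two-dimensional prefix discrepancy from below. Theorem 7.2 is a direct adaptation of their construction. The additional ingredient in Theorems 4.1 and 6.1 is the side rail, which collects several forced replies on one arc.

## 3 Preliminaries

### 3.1 Setting

We fix a path decomposition of $\mathbf x$; in all our constructions it is unique. For $B\subseteq\mathcal V$, let $\mathbf x^B$ and $\mathbf y^B$ be the loads of the terminals whose demand lies in $B$. The *block overload* of $\mathbf y$ with respect to $\mathcal P$ is
$$\max_{B\in\mathcal P}\ \max_a\,(y^B_a-x^B_a).$$
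A *chain partition* is one in which each block is totally ordered by divisibility. We write $R=\sum_{v\in\mathcal V}v$.

An *exact-mean law of radius $\rho$* is a probability distribution on routings that has mean $\mathbf x$ and whose atoms have overload at most $\rho$. It is *two-sided* if its atoms satisfy $|\mathbf y-\mathbf x|\le\rho\mathbf 1$. For every linear cost, some atom of such a law costs no more than $\mathbf x$.

### 3.2 Two known primitives

**Theorem 3.1** (chain product; [7, Theorem 4.2 and its proof], based on [6]). *For every chain partition $\mathcal P$ there is an exact-mean law whose atoms satisfy $|\mathbf y^B-\mathbf x^B|\le(\max B)\mathbf 1$ for all $B\in\mathcal P$. In particular, they have overload at most $S(\mathcal P)$ and block overload at most $D$.*

**Lemma 3.2** (Hoffman–Kruskal; see [9, Chapter 19]). *If $A$ is totally unimodular, every real vector $\mathbf w$ is a convex combination of integer vectors $\mathbf w'$ with $\lfloor\mathbf w\rfloor\le\mathbf w'\le\lceil\mathbf w\rceil$ and $\lfloor A\mathbf w\rfloor\le A\mathbf w'\le\lceil A\mathbf w\rceil$.*

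### 3.3 Ladders

Our networks consist of an out-tree rooted at $s$ and terminals that each receive two arcs from the tree. Terminal $i$ thus has exactly two paths, called *main* and *side*. The fractional flow sends $\phi_i\in(0,d_i)$ along the side path and the rest along the main path.

Let $z_i=1$ if the routing uses the side path, and $z_i=0$ otherwise. Define
$$g_{ai}=\mathbf 1[a\text{ is on the side path of }i]-\mathbf 1[a\text{ is on the main path of }i].$$
Then
$$y_a-x_a=\sum_i g_{ai}e_i,\qquad e_i=d_iz_i-\phi_i. \tag{1}$$
Restricting the sum to the terminals of a block $B$ gives $y_a^B-x_a^B$.

To *insert a ladder* with terminals $t_1,\dots,t_\ell$ on a tree arc $a=(u,w)$, do the following.

1. Replace $a$ by the main rail $u\to p_\ell\to\dots\to p_1\to w$. Its last arc keeps the name $a$.
2. Add the side rail $u\to p'_\ell\to\dots\to p'_1$.
3. For each $j$, add the arc $p_j\to t_j$, which ends the main path of $t_j$, and the arc $p'_j\to t_j$, which ends its side path.

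Let $\alpha_j$ be the arc entering $p_j$, and $\beta_j$ the arc entering $p'_j$. We start from a single arc $a_0$ leaving $s$ and never insert on a side rail. The arc $a_0$ carries no flow and serves only to start inductions.

**Lemma 3.3** (ladder rows). *Every network built in this way is planar and acyclic. For a ladder inserted on $a$, the rows of $g$ in the final network satisfy*
$$g_{\beta_j}=\mathbf 1_{\{t_1,\dots,t_j\}},\qquad g_{\alpha_j}=g_a-\mathbf 1_{\{t_1,\dots,t_j\}}. \tag{2}$$
*Only the ladder's own terminals can use its side rail, and $g_{a_0}=\mathbf 0$.*

*Proof.* An insertion replaces an edge by a plane graph with both ends of that edge on its outer face, which preserves planarity. The nonterminal vertices still form an out-tree and the terminals are sinks, so the network is acyclic.

The two paths of a new terminal agree on every arc that existed before the insertion. Old rows are therefore extended by zeros. An old path uses the new main rail exactly when it used $a$, and never uses the new side rail. Finally, the main path of $t_i$ contains $\alpha_j$ exactly when $i\le j$, and the same holds for its side path and $\beta_j$. ∎

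The *tower of height $n$* over a given ladder has one copy of the ladder on $a_0$, forming generation one. Each arc $\alpha_j$ of each copy in generation $h<n$ carries a copy in generation $h+1$. If $\ell\ge2$, the tower has $\ell+\dots+\ell^n<2\ell^n$ terminals.

## 4 Block composition is optimal

**Theorem 4.1** (recoupling wall). *Let $\mathcal V=\{v_1>\dots>v_q\}$ with $q\ge2$, let $0<\varepsilon<1/2$, and put $\Lambda=2R/(\varepsilon v_q)$. For every $n\ge1$ there is a planar instance with value set $\mathcal V$, two paths per terminal, and $q^n\le k<2q^n$, with the following property. For every partition $\mathcal P$ of $\mathcal V$ and every routing $\mathbf y$, at least one of the following holds:*

*(a) some arc has $x_a=\varepsilon R$ and $y_a\ge S(\mathcal P)$;*

*(b) the block overload is at least $nR/(2\Lambda^q)$.*

*Proof.* Take the tower of height $n$ over the ladder with $d_j=v_j$ and $\phi_j=\varepsilon v_j$ for $j=1,\dots,q$. We use only two facts about the numbers $e_j$:
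$$e_j=-\varepsilon v_j\ \text{ if }z_j=0,\qquad e_j\le v_j\ \text{ always}. \tag{3}$$

Order the blocks $B_1,B_2,\dots$ by decreasing maximum, and write $\max B_h=v_{j_h}$. Then $j_1<j_2<\cdots$. In each ladder, call $t_{j_h}$ the *leader* of $B_h$. It is the first terminal of the ladder whose demand lies in $B_h$.

Suppose that in some ladder every leader takes its side path. The arc $\beta_q$ of that ladder has fractional load $\varepsilon R$ and integral load at least $S(\mathcal P)$, so (a) holds. From now on assume that every ladder has a leader on its main path.

For a tree arc $a$, define
$$H_h(a)=\sum_{i:\,d_i\in B_h}g_{ai}e_i,\qquad \Phi(a)=\sum_h\Lambda^hH_h(a).$$
Consider a ladder standing on $a$, and let $B_h$ be the first block whose leader takes the main path. By (2) and (3), passing from $a$ to $\alpha_{j_h}$ has three effects.

- The value $H_h$ increases by $\varepsilon v_{j_h}$, because the leader is the only terminal of $B_h$ among $t_1,\dots,t_{j_h}$.
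- The values $H_{h'}$ with $h'>h$ do not change, because these blocks have no terminal in that prefix.
- Each $H_{h'}$ with $h'<h$ decreases by at most $\sum_{v\in B_{h'}}v$. These bounds total at most $R$.

Hence
$$\Phi(\alpha_{j_h})-\Phi(a)\ \ge\ \Lambda^h\varepsilon v_q-\Lambda^{h-1}R\ =\ \Lambda^{h-1}R\ \ge\ R .$$

Start from $\Phi(a_0)=0$ and take one such step in each generation. We reach an arc $a$ with $\Phi(a)\ge nR$. Since $\Lambda\ge2$ and there are at most $q$ blocks, the coefficients in $\Phi$ sum to at most $2\Lambda^q$. Some block therefore has $H_h(a)\ge nR/(2\Lambda^q)$, which is (b). ∎

**Corollary 4.2** (the exact chainwise constant).

1. *Fix $\mathcal V$ with $|\mathcal V|\ge2$ and a function $M(k)\ge D$ with $M(k)=o(\log k)$. Call a routing* chainwise *if its block overload is at most $M(k)$ for some chain partition of $\mathcal V$. The least $\rho$ such that every instance with value set $\mathcal V$ has a chainwise routing of overload at most $\rho$ is $\kappa_{\rm div}(\mathcal V)D$. Requiring cost preservation does not change this value.*

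2. *For all constants $C$ and $M$ there is a planar instance with demands in $(D/2,D]$ with the following property. In every routing of overload at most $CD$, the terminals of some single demand value exceed their fractional load on some arc by more than $MD$.*

*Proof.* (1) Theorem 3.1 gives the upper bound, with costs. If $\rho<\kappa_{\rm div}(\mathcal V)D$, choose $\varepsilon$ with $\varepsilon R<\kappa_{\rm div}(\mathcal V)D-\rho$. Since $\log k=\Theta(n)$, alternative (b) is impossible for chainwise routings when $n$ is large. Alternative (a) then gives overload at least $S(\mathcal P)-\varepsilon R>\rho$.

(2) Choose $\mathcal V\subset(D/2,D]$ with at least two values, including $D$, and with $R>2CD$. Partition it into singletons and put $\varepsilon=1/4$. Alternative (a) would give overload at least $3R/4>CD$. So (b) holds, and we take $n$ large. ∎

For an illustration, take the set $\{6,5,4\}$ from the introduction of [7]. No value divides another, so the product bound is $15$. On our towers some routing has overload at most $6$ by [4], and some cost-preserving routing has overload at most $12$ by [12]. Yet for small $\varepsilon$, any routing of overload at most $14.9$ must overload one of the three values by $\Omega(\log k)$ and cancel this with deficits of the other two.

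*Remark 1 (partitions of terminals).* One may also partition terminals instead of values. Within a window $(D/2,D]$, every chain has a single value. If there are at most $N$ chain blocks, each of overload at most $M\ge0$, then each value has overload at most $NM$. Corollary 4.2(2) therefore also excludes any bounded number of chain blocks, however they are chosen.

## 5 Rounding down: optimality of shifted chains

For $r=2^{1/m}$, Theorem 6.3 of [7] gives a cost-preserving routing with
$$\mathbf y\le r\,\mathbf x+\frac{r}{2(r-1)}D\mathbf 1. \tag{4}$$
The cases $m=1,2$ are Skutella's [10]. Open Problem 11.4 of [7] asks whether other grids or level partitions do better. We make the class of competitors precise.

**Definition 5.1** (level scheme). A *level scheme of ratio $r\in(1,2]$* treats each instance as follows.

1. It assigns each $v\in\mathcal V$ a level $\bar v\in[v/r,v]$. It then partitions $\mathcal V$ into blocks so that the levels within each block form a divisibility chain.
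2. It reduces each demand to its level by removing flow from that terminal's most expensive paths first. Call the result $\bar{\mathbf x}$.
3. It returns a routing whose loads $\bar{\mathbf y}$, computed with the levels, satisfy $\bar{\mathbf y}^B\le\bar{\mathbf x}^B+M\mathbf 1$ for every block $B$. Here $M=M(\mathcal V,k)$ is $o(\log k)$ for each fixed $\mathcal V$.

The levels and the partition may depend on the whole instance, and the blocks may be routed jointly. The construction behind (4) is a level scheme with $M=D$.

**Theorem 5.2** (optimal additive term). *Suppose a level scheme of ratio $r$ always achieves $\mathbf y\le r'\mathbf x+AD\mathbf 1$, for some constants $r'$ and $A$. Then*
$$A\ \ge\ \sum_{h=0}^{m-1}r^{-h},\qquad m=\lceil1/\log_2r\rceil .$$
*For $r=2^{1/m}$, the right side equals $r/(2(r-1))$, the constant in (4).*

*Proof.* Let $\mathcal V=\{2^{-i/N}:0\le i<N\}$ with $N$ large, so that $D=1$. We first bound $S(\mathcal P)$ for every partition the scheme may use.

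All levels lie in $(1/4,1]$, so a block has at most two distinct levels. Let $\lambda$ be the largest; the other, if present, is at most $\lambda/2$. Values with level $\lambda$ lie in $[\lambda,r\lambda]$ and are at most $1$. A value $v$ with the smaller level satisfies $1<2v\le r\lambda$. Doubling the values of the second kind therefore maps the block injectively into the powers of $2^{1/N}$ in $[\lambda,r\lambda]$. So each block has at most $L=N\log_2r+1$ values.

Fix $h\le m-1$. Then $h\log_2r<1$, so $hL<N$ for large $N$. The $h$ blocks with the largest maxima contain at most $hL$ values, and hence miss some $2^{-i/N}$ with $i\le hL$. The next block maximum is thus at least $2^{-hL/N}=r^{-h}2^{-h/N}$. Summing gives
$$S(\mathcal P)\ \ge\ 2^{-m/N}\sum_{h=0}^{m-1}r^{-h}. \tag{5}$$

Now run the scheme on the tower of Theorem 4.1, with cost one on every arc $p_j\to t_j$ and cost zero elsewhere. A terminal of demand $v$ loses $v-\bar v\le v/2<(1-\varepsilon)v$ units, all from its main path. Its side flow remains $\varepsilon v$.

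The block errors $\bar y^B_a-\bar x^B_a$ are therefore given by (1) with $e_j$ replaced by $\bar v_jz_j-\varepsilon v_j$. These numbers satisfy (3), so the proof of Theorem 4.1 applies to them. For large $n$, condition 3 of Definition 5.1 excludes alternative (b). Some side rail then carries all the leaders, and at the true demands
$$S(\mathcal P)\le y_a\le r'\varepsilon R+A .$$
Combine this with (5), let $\varepsilon\to0$, and then let $N\to\infty$. When $r^m=2$, the geometric sum equals $r/(2(r-1))$. ∎

The bound does not depend on $r'$. Once the rounding ratio is fixed, a larger multiplicative term buys no additive improvement.

## 6 Two demand values: a polynomial wall

With two values, overload $D+d$ is attainable with block overload at most $D$. Just below this threshold, the necessary block overload becomes a power of $k$.

**Theorem 6.1** (polynomial cancellation). *Let $D>d>2\eta>0$ and $n=\lceil(D+d)/\eta\rceil-2$. For every $N\ge1$ there is a planar instance with values $\{D,d\}$, two paths per terminal, and $k<2(2N+1)^n$, with the following property. In every routing of overload less than $D+d-2\eta$, the terminals of demand $D$ exceed their fractional load on some arc by at least $N\eta=\Omega(\eta k^{1/n})$.*

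*Proof.* Take the tower of height $n$ over the ladder with $2N+1$ terminals and
$$(d_j,\phi_j)=\begin{cases}(D,\ \eta)&j=1,\\ (d,\ \eta)&j\text{ even},\\ (D,\ D-\eta)&j\ge3\text{ odd}.\end{cases}$$
Fix a routing of overload less than $D+d-2\eta$. In any one ladder, write $\sigma_j=e_1+\dots+e_j$. By (2), this is the error on $\beta_j$, so
$$\sigma_j<D+d-2\eta. \tag{6}$$

Suppose every ladder has an index $j$ with $\sigma_j=-\eta$. Then the error on its arc $\alpha_j$ exceeds the inherited error by $\eta$. Following these arcs through all generations gives overload $n\eta\ge D+d-2\eta$, a contradiction.

So in some ladder no $\sigma_j$ equals $-\eta$. There $\sigma_1\in\{-\eta,D-\eta\}$ forces $\sigma_1=D-\eta$. Suppose $\sigma_j=D-\eta$ for an odd $j<2N+1$. Then
$$\sigma_{j+1}\in\{D-2\eta,\ D+d-2\eta\},$$
and (6) selects the first value. Next,
$$\sigma_{j+2}\in\{-\eta,\ D-\eta\},$$
and the choice of ladder selects the second.

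By induction, every odd terminal of this ladder takes its side path. Their total error on $\beta_{2N+1}$ is $(D-\eta)+N\eta\ge N\eta$. ∎

For a numerical example, take $D=4$, $d=3$, and $\eta=1$. Any routing meeting the Dinitz–Garg–Goemans bound of $4$ overloads the value $4$ by $\Omega(k^{1/5})$. Along the side rail where this happens, the total error only alternates between $3$ and $2$.

## 7 Why rounding up fails even with exact means

Rounding all demands up to a common value controls the number of paths on each arc. In our networks, the *count error* of an arc is
$$\nu_a=\sum_ig_{ai}(z_i-\phi_i/d_i).$$
The aggregate decompositions of [7, Section 5] have mean count error zero, and their atoms keep every count between its floor and ceiling.

Open Problem 11.3 of [7] proposes bounding the mean error that appears when the true demands are restored, as a route to a universal constant. Such a bound does not control the atoms.

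**Proposition 7.1.** *For $D>d$ and even $k$, there is a planar two-path instance with values $\{D,d\}$ on which every aggregate decomposition has restored mean exactly $\mathbf x$, while each of its atoms has overload at least $k(D-d)/4$.*

*Proof.* Give $s$ two children $u_0,u_1$, and add arcs $u_{j\bmod2}\to w_j$ for $0\le j\le k$. Terminal $t_i$ receives half of its demand from $w_{i-1}$ and half from $w_i$. Odd terminals have demand $D$ and even ones $d$. To see planarity, draw $w_0,t_1,w_1,\dots,w_k$ on a line, with $u_0$ above, $u_1$ below, and $s$ to the left.

The mean counts on the arcs entering the terminals fix all path probabilities at $1/2$. The restored mean is therefore $\mathbf x$.

For $0<j<k$, the arc entering $w_j$ has fractional count one, so it carries exactly one path in each atom. Hence either every $t_i$ uses $w_{i-1}$ or every $t_i$ uses $w_i$. In both cases one source arc carries all the odd terminals. Its load is $kD/2$, against a fractional load of $k(D+d)/4$. ∎

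Replacing floor and ceiling by a larger constant tolerance does not remove the obstruction. We use the binary tree of [1], with a parabola in place of its circle so that an upper bound on the load suffices.

**Theorem 7.2** (count versus load). *For all integers $M,n\ge1$ there is a planar two-path instance with demands in $[\frac{11}{20},\frac{19}{20}]$ and $k<2^n$ such that every routing with $|\nu_a|\le M$ on all arcs has overload at least $n/(40M)-M$.*

*Proof.* Give $a_0$ label $0$ and depth $0$. On every arc of depth less than $n$ whose label $\tau$ satisfies $|\tau|\le2M$, insert a one-terminal ladder. Its demand is $\frac34-\frac{\tau}{10M}$, split equally between its two paths. Subdivide its arc $\alpha_1$ into two arcs of the next depth, labelled $\tau+1$ and $\tau-1$.

Fix a routing with count errors at most $M$ in absolute value, and walk from $a_0$. At step $h$, put $\xi_h=1$ if the current terminal takes its main path and $\xi_h=-1$ otherwise. Move to the arc labelled $\tau_h=\tau_{h-1}+\xi_h$.

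By (2), that arc has count error $\tau_h/2$. Thus $|\tau_h|\le2M$, and the walk lasts $n$ steps. Since $\tau_n^2=n+2\sum_h\xi_h\tau_{h-1}$, the load error on the last arc is
$$\frac12\sum_{h=1}^n\xi_h\Big(\frac34-\frac{\tau_{h-1}}{10M}\Big)=\frac{3\tau_n}{8}+\frac{n-\tau_n^2}{40M}\ \ge\ \frac{n}{40M}-M. \qquad ∎$$

## 8 The exact two-value radius of totally unimodular systems

We now drop all restrictions on blocks and counts. By [7, Lemma 8.10], the matrix $g$ of a two-path instance is totally unimodular. We determine what this property alone implies for two values.

A *totally unimodular system* consists of a totally unimodular matrix $A$, column weights $d_i>0$, and shares $\mathbf f\in[0,1]^k$. An exact-mean law of radius $\rho$ is now a distribution on $\mathbf z\in\{0,1\}^k$ that has mean $\mathbf f$ and whose atoms satisfy
$$\sum_iA_{ai}d_i(z_i-f_i)\le\rho\qquad\text{for every row }a.$$
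Let $\delta=\gcd(D,d)$ be the largest number of which both $D$ and $d$ are integer multiples. Put $\delta=0$ if $D/d$ is irrational.

**Theorem 8.1** (exact radius). *Let $D>d>0$.*

1. *Every totally unimodular system with weights in $\{D,d\}$ has a two-sided exact-mean law of radius $D+d-\delta$. So does every single-source instance on an acyclic digraph with demands in $\{D,d\}$.*
2. *For every $\rho<D+d-\delta$, some totally unimodular system with these weights has no exact-mean law of radius $\rho$.*

*Proof.* (1) If $\delta=0$, round the two classes independently, using Lemma 3.2 for systems and Theorem 3.1 for flows. Otherwise scale so that $\delta=1$. As in the chain decomposition of [6], we round to the finest grid first.

For a system, apply Lemma 3.2 to $\mathbf w=(d_if_i)_i$. This gives a random integer vector $\mathbf w'$ with mean $\mathbf w$ and $0\le w'_i\le d_i$, and changes each row by less than one. Next, for each $v\in\{D,d\}$, apply the lemma to the columns of weight $v$ and the entries $w'_i/v$. The result is Boolean and has the correct conditional mean. Each weighted row changes by an integer of absolute value less than $v$, hence by at most $v-1$. The total change is less than $1+(D-1)+(d-1)$.

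For a flow, apply Lemma 3.2 to $\mathbf x$ and the node–arc incidence matrix. This gives a random integral feasible flow with mean $\mathbf x$, differing from $\mathbf x$ by less than one on each arc. Decompose it into unit paths to obtain an integral flow for each value $v$. Divide that flow by $v$ and apply the lemma again. Each outcome delivers one unit to each terminal of demand $v$, so it decomposes into one path per terminal. The means and errors are as before.

(2) Put $\gamma=(D+d-\delta-\rho)/3>0$. Choose $J\ge1$ such that all reals $\pi_1,\dots,\pi_J$ with $\pi_j\equiv(j-1)D\pmod d$ satisfy
$$\max_j\pi_j-\min_j\pi_j\ \ge\ d-\delta-\gamma. \tag{7}$$
If $\delta>0$, take $J=d/\delta$. The $\pi_j$ are then $J$ distinct multiples of $\delta$, which gives (7). If $\delta=0$, the multiples of $D$ are dense modulo $d$. Take $J$ so that the first $J$ of them meet every circular arc of length greater than $\gamma$, which again gives (7).

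Choose $N$ so large that $\eta=JD/N$ is less than both $\gamma$ and $d$. The system has $2N$ columns:

- odd columns have weight $D$ and share $\eta/D$;
- even columns have weight $d$ and share $1-\eta/d$.

The rows are the indicator vectors of all intervals of columns, together with their negatives. Interval matrices are totally unimodular, and appending negated rows preserves this property.

Let $\sigma_t=\sum_{i\le t}d_i(z_i-f_i)$ for $0\le t\le2N$. For $t\ne t'$, the difference $\sigma_t-\sigma_{t'}$ is the error of a row. Columns $2i-1$ and $2i$ together contribute
$$(Dz_{2i-1}-\eta)+(dz_{2i}-d+\eta)\ \equiv\ Dz_{2i-1}\pmod d. \tag{8}$$

Under any law with mean $\mathbf f$, the expected number of odd columns set to one is $N\eta/D=J$. Some atom therefore has at least $J$ such columns. In that atom, let $\pi_j$ be the prefix error just before the $j$th of them, for $j\le J$.

By (8), $\pi_j\equiv(j-1)D\pmod d$. The prefix error just after that column is $\pi_j+D-\eta$. By (7), some row has error
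$$\max_j\pi_j+D-\eta-\min_j\pi_j\ >\ D+d-\delta-2\gamma\ >\ \rho. \qquad ∎$$

For weights $3$ and $2$, the exact radius is $4$, against the product bound of $5$. Here $J=2$: the first two large columns set to one start from integer prefix errors of different parity. Those starting points differ by at least one, and the higher is followed by a jump of almost three.

*Remark 2 (the planar method).* The planar bound $2D$ comes from a selection theorem [12, Theorem 2.11]. It gives a cost-preserving selection of interval discrepancy at most $2D$ for every non-interleaving partition. Our system is such an instance: represent column $i$ by the pair $\{i,4N+1-i\}$, and give cost $-1$ to each odd element $i\le2N$. A cost-preserving selection then sets at least $J$ odd columns to one. Taking integers $d=D-1$ with $D\to\infty$ shows that the factor $2$ in that selection theorem is optimal, even for two weights.

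*Remark 3 (scope).* We do not claim that these interval systems are realizable as single-source flows. Part (2) shows that a smaller two-value bound for flows must use more than total unimodularity.

## 9 Discussion and open problems

Theorem 8.1(1) beats $\kappa_{\rm div}$ for every commensurable pair in which $d$ does not divide $D$. Theorem 6.1 gives the price: on some instances, the two classes must then have polynomially large errors that cancel. More generally, a proof of a universal cost-preserving constant must allow unbounded errors both in the individual demand values and in the path counts. This is already so for planar two-path instances with demands within a factor of two.

**Open Problem 9.1** (rate of cancellation). *For three or more blocks, must a routing of overload at most $S(\mathcal P)-\gamma$ have polynomial block overload in the worst case, or can the logarithmic bound of Theorem 4.1 be attained?*

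**Open Problem 9.2** (two values in networks). *Is the radius $D+d-\gcd(D,d)$ also necessary for single-source flows?*

## References

[1] Nikhil Bansal, Haotian Jiang, Raghu Meka, Sahil Singla, and Makrand Sinha. Prefix discrepancy, smoothed analysis, and combinatorial vector balancing. arXiv:2111.07049, 2021.

[2] Imre Bárány. On a class of balancing games. *Journal of Combinatorial Theory, Series A*, 26:115–126, 1979.

[3] Kristóf Bérczi, Siyue Liu, Victor Reis, and Jakub Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983, 2026.

[4] Yefim Dinitz, Naveen Garg, and Michel X. Goemans. On the single-source unsplittable flow problem. *Combinatorica*, 19(1):17–41, 1999.

[5] Nikhil Kumar and Chaitanya Swamy. Single-source minimum-cost unsplittable flow in general directed graphs. arXiv:2612.31717, 2026.

[6] Sarah Morell and Martin Skutella. Single source unsplittable flows with arc-wise lower and upper bounds. *Mathematical Programming*, 192:477–496, 2022.

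[7] Sergey Nikolenko. Exact-mean decompositions for cost-preserving single-source unsplittable flows: Demand scales and local interaction structure. Preprint, August 2026.

[8] Dmitry Rybin. A counterexample to Goemans' cost-preserving unsplittable flow conjecture. Announcement, July 2026.

[9] Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[10] Martin Skutella. Approximating the single source unsplittable min-cost flow problem. *Mathematical Programming*, 91(3):493–514, 2002.

[11] Joel Spencer. Balancing games. *Journal of Combinatorial Theory, Series B*, 23:68–74, 1977.

[12] Vera Traub, Laura Vargas Koch, and Rico Zenklusen. Single-source unsplittable flows in planar graphs. arXiv:2308.02651, 2023.
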